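\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ein}{E_{\mathrm{in}}}
\newcommand{\Eout}{E_{\mathrm{out}}}
\DeclareMathOperator{\diag}{diag}

\title{Near-Optimal In-Context Approximation\\
By Prompting Untrained Recurrent Models with a Finite Vocabulary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
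\maketitle

\begin{abstract}
Recurrent models can be prompted to approximate any continuous function, but the known constructions use hand-set weights and prompts made of real numbers.
The user of a model chooses neither its weights nor its embeddings, only a string over a finite vocabulary.
We prove that this can be enough, even for untrained models.
We give a finite certificate under which a fixed model approximates every $s$-H\"older function of $d$ variables to accuracy $\epsilon$ with a prompt of $\epsilon^{-d/s}\,\mathrm{polylog}(1/\epsilon)$ tokens.
Up to the logarithmic factor, no model with a finite vocabulary does better.
The same model computes every Boolean circuit with a prompt of polynomial length, and the certificate survives small changes of the weights.
Wide Gaussian RNNs and GRUs with gain above one, and wide Gaussian LSTMs with any positive gain, have the certificate with high probability once their embedding dimension and vocabulary are large enough.
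For almost every orthogonal RNN with gain slightly above one and suitably small inputs, two tokens suffice.
Our main tool is a Solovay--Kitaev theorem for non-linear state updates that needs no inverses.
\end{abstract}

\section{Introduction}

Most people who use a sequence model can change nothing about it except the text it reads.
It is therefore natural to ask which behaviours text can produce, and how much text it takes.
In the language of approximation theory, the weights are fixed, the prompt is the only parameter, and we ask whether the resulting functions are dense.
A model for which they are is a \emph{universal in-context approximator}.

Such models exist among transformers \citep{wang2023,petrov2024a}.
\citet{petrov2024b} showed that they also exist among fully recurrent models, with prompts of $O(\epsilon^{-d})$ tokens for Lipschitz targets.
Their weights are produced by a compiler, and in their experiments the constructions break under weight noise.
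Each prompt token is a real vector holding a value of the target.
They name as a limitation that their theory cannot tell whether a given model is universal, and they suggest that gating makes universality more likely.

We study given models with their given vocabularies.
The difficulty is that nothing can be tuned continuously.
Each token applies a fixed non-linear map to the state, no token undoes another, and yet every accuracy must be reached.
We show that a model which can perform a few operations to one fixed accuracy can perform them to every accuracy, at polylogarithmic cost.
Our contributions are the following.

\begin{enumerate}[itemsep=1pt]
\item We define \emph{calibration}, a condition on finitely many prompts which is open in the weights. Arithmetic programs compile into prompts for any calibrated model with polylogarithmic overhead (Section~\ref{sec:gates}).
\item Calibrated models approximate H\"older functions with prompts of optimal length up to a polylogarithmic factor, and compute Boolean circuits with prompts of polynomial length (Section~\ref{sec:universal}).
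\item We give explicit conditions on the weights of an RNN, GRU or LSTM under which every sufficiently rich finite vocabulary is calibrated. Gaussian weights satisfy them with high probability: above gain one for RNNs and GRUs, and at every positive gain for LSTMs (Section~\ref{sec:random}).
\item For almost every orthogonal RNN just above gain one, with suitably small inputs, a vocabulary of two tokens is calibrated. At gain one or below, no vocabulary is universal (Section~\ref{sec:two}).
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Recurrent architectures.}
A model has a state $h\in\RR^n$, initially zero, a real-analytic update $F(h,e)$ driven by a token embedding $e\in\RR^m$, and a real-analytic scalar readout $R(h)$.
Our examples are the standard cells:
\begin{align}
h'&=\tanh(Ah+a), &&\text{(RNN)}\label{eq:rnn}\\
h'&=(1-\mathsf z)\odot h+\mathsf z\odot\tanh(A(\mathsf r\odot h)+a), &&\text{(GRU)}\\
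c'&=\mathsf f\odot c+\mathsf i\odot\tanh(Ah+a),\qquad h'=\mathsf o\odot\tanh c'. &&\text{(LSTM)}\label{eq:lstm}
\end{align}
Each of $\mathsf z,\mathsf r,\mathsf f,\mathsf i,\mathsf o$ has the form $\mathrm{sigmoid}(U_\bullet h+a_\bullet)$.
The input terms $a$ and $a_\bullet$, stacked together, equal $Be+b$.
The readout is $r^\top h$ with $r\neq0$.
The state of an LSTM is the pair $(h,c)$, so its dimension is twice the width.

\paragraph{Approximation with a finite vocabulary.}
A \emph{vocabulary} is a finite set $\VV\subset\RR^m$.
A \emph{word} $u=(e_1,\dots,e_N)$ over $\VV$ acts on states by $F_u=F(\cdot,e_N)\circ\dots\circ F(\cdot,e_1)$.
As in \citet{petrov2024b}, the query $x\in\RR^d$, $d\le m$, is padded with zeros and read first.
This gives the state $H(x)=F(0,(x,0))$.
The prompt is a word, and it defines the function
\[
\Phi_u(x)=\beta_1R\big(F_u(H(\alpha x))\big)+\beta_0,\qquad x\in[-1,1]^d .
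\]
The numbers $\alpha,\beta_0,\beta_1$ set the units of the query and the output.
We call them the \emph{normalisation}.
They are fixed once for the model and depend on neither the target nor the accuracy.

\begin{definition}
\label{def:universal}
A model with its vocabulary is \emph{universal} if, for some normalisation, every continuous $f:[-1,1]^d\to[-1,1]$ is a uniform limit of functions $\Phi_u$.
It is \emph{efficiently universal} if, for the same normalisation and some constant $c$, the following also hold.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For all $s>0$ and $0<\epsilon\le\frac12$, every $f$ in the unit ball of the H\"older space $C^s([-1,1]^d)$ has a prompt $u$ with $\sup|\Phi_u-f|\le\epsilon$ and length $O_s(\epsilon^{-d/s}\log^c(1/\epsilon))$.
\item Every NAND circuit $\mathcal C:\{\pm1\}^l\to\{\pm1\}$ with $S$ nodes, inputs included, has a prompt $u$ of length $O(S^c)$ with $|\Phi_u(x_b)-\mathcal C(b)|\le\frac12$ for all $b$. Here $x_b=(\sum_ib_i4^{-i},0,\dots,0)$.
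\end{enumerate}
\end{definition}

Two standard arguments delimit what is possible: counting \citep{kolmogorov1959} and fading memory \citep{boyd1985,wangxue2023}.
We recall them in Appendix~\ref{app:obstructions}.

\begin{proposition}
\label{prop:obstructions}
(a) For any model with $|\VV|\ge2$, approximating the whole unit ball of $C^s$ to accuracy $\epsilon\to0$ requires prompts of length $\Omega(\epsilon^{-d/s}/\log|\VV|)$.

(b) An RNN \eqref{eq:rnn} with $\|A\|_{\mathrm{op}}\le1$ is not universal for any vocabulary.
Neither is a stack of layers with states $s_t=\Lambda(v_t)s_{t-1}+b(v_t)$ and outputs $\phi(s_t,v_t)$, where $v_t$ is a window of fixed length of the layer's inputs, the maps are $C^1$, and $\|\Lambda(v)\|_{\mathrm{op}}<1$ for all $v$.
\end{proposition}

Part (b) covers Mamba \citep{gu2023} and Hawk \citep{de2024} with their usual activations, whatever their weights.

\paragraph{Theoretical understanding of prompting.}
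Recent work has dispensed with hand-set weights for transformers.
\citet{hsu2026} show that a random attention layer approximates H\"older functions when given real-valued prompts whose norms grow with the accuracy.
\citet{liu2026} show that a random transformer simulates smaller ones when its embedding is chosen for the target.
For recurrent models, \citet{abadie2026} obtain arbitrary accuracy from running time, with a network that depends on the target.
In control theory, \citet{cuchiero2020} and \citet{agrachev2022} steer many states at once with real-valued controls.
All these results have continuous parameters that are fitted to the target.
Closest to our setting, \citet{cai2024} builds by hand a finite set of flow maps whose compositions are dense, and \citet{asaoka2017} find universal behaviour for Baire-generic members of an open set of semigroups of interval maps.
We know of no earlier bound on prompt length for a recurrent model with random weights and a finite vocabulary.

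\paragraph{Notation.}
We write $|\cdot|$ for the maximum norm and $\DD_r$ for the closed complex polydisc of radius $r$ about $0$.
The expression $\|G\|_r$ denotes the supremum of $|G|$ on $\DD_r$.
It presupposes that $G$ is holomorphic near $\DD_r$ and real at real points.
The \emph{2-jet} $j^2G$ is the Taylor polynomial of degree two at $0$.
The standard basis vectors are $\mathbf e_i$.

\section{Compiling Programs into Prompts}
\label{sec:gates}

\citet{petrov2024b} compile programs into weights.
Our weights are given, so we compile programs into words.

\paragraph{Gates.}
We split local coordinates on the state space as $y=(z,w)\in\RR^k\times\RR^{n-k}$.
The entries of $z$ are \emph{registers}, and $w$ is to be suppressed.
Let $\PP$ be the space of real polynomial maps $\RR^k\to\RR^k$ of degree at most two, and let $D=\dim\PP$.
For $\rho>0$ define
\[
\GG_\rho=\big\{\id+v_0+v_1+\rho v_2\ :\ v_i\in\PP\text{ homogeneous of degree }i,\ \|v_i\|_1\le\tfrac12\big\}.
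\]
We call its elements \emph{gates}, in the sense of circuits, and write $\hat g(z,w)=(g(z),0)$.
The factor $\rho$ appears because a smooth map viewed at scale $\rho$ has a quadratic part of order $\rho$.

\begin{definition}
A \emph{chart} is a map $\theta:[-20,20]^n\to\RR^n$.
A \emph{$\rho$-gate set of length $\ell$} in $\theta$ assigns to each $g\in\GG_\rho$ a word $u_g$ of length at most $\ell$ and a map $W_g$ such that
\[
F_{u_g}\circ\theta=\theta\circ W_g\ \text{ on }[-10,10]^n,\qquad \|W_g-\hat g\|_{10}\le\rho^{3/2}.
\]
\end{definition}

\paragraph{A finite certificate.}
Let $\rho_*>0$ be a sufficiently small constant, depending only on the state dimension.
The requirements on it appear in Appendices~\ref{app:refine} and~\ref{app:compile}.

\begin{definition}
\label{def:calibrated}
A model with its vocabulary is \emph{calibrated} if there are $k\ge3d+3$, $\rho\le\rho_*$, an invertible affine chart $\theta$, a normalisation and a finite set of words with the following properties.
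\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For each $g\in\GG_\rho$, some word in the set has $\|\theta^{-1}\circ F_u\circ\theta-\hat g\|_{10}<\rho^{3/2}$.
\item For some word, $\Ein(x)=\theta^{-1}(F_u(H(\alpha x)))$ satisfies $\|\Ein-(x,0)\|_{10}<\rho_*$.
\item For some word, $\Eout(y)=\beta_1R(F_u(\theta(y)))+\beta_0$ satisfies $\|\Eout-y_1\|_{10}<\rho_*$.
\end{enumerate}
Complex states are propagated token by token and must stay where the model is holomorphic.
\end{definition}

The words are finite in number, the inequalities are strict, and $\GG_\rho$ is compact.
Hence, for the cells \eqref{eq:rnn}--\eqref{eq:lstm}, calibration is an \emph{open} condition on the weights and embeddings.

\paragraph{From one accuracy to all accuracies.}
The following theorem is the core of the paper.

\begin{theorem}[Refinement]
\label{thm:refine}
Let $\rho\le\rho_*$.
A $\rho$-gate set of length $\ell$ in a chart $\theta$ yields a $\rho^{7/6}$-gate set of length $(12D+3)\ell$, over the same vocabulary, in a chart $\theta'(y)=\theta(\psi(\rho^{1/6}y))$ with $\|\psi-\id\|_2=O(\rho^{3/2})$.
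\end{theorem}

The proof is in Appendix~\ref{app:refine}.
We correct the error of a gate with commutators of gates near the identity.
A commutator with parameters $s$ and $t$ makes a correction proportional to $st$.
Since we have no exact inverses, its four factors bring new errors as large as the one being removed.
However, to leading order these errors are a function of $s$ plus a function of $t$.
Such functions cannot cancel the product $st$, and a Fourier argument finds parameters for which the total is what we need.
Zooming in then suppresses the errors of degree three and higher.

\paragraph{Programs.}
A \emph{program} is a list of instructions $z_i\leftarrow q(z)$ on $k-1$ registers.
Here $q$ has degree at most two, and the absolute values of its coefficients sum to at most $10$.
A \emph{$\xi$-noisy run} on $x$ starts from $(x,0)$, and every register may be changed by up to $\xi$ at the start and after each instruction.
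The program \emph{computes $f:X\to[-1,1]$ within $\epsilon$ at noise $\xi$} if, for every $x\in X$, every such run stays in $[-5,5]^{k-1}$ and ends with $|z_1-f(x)|\le\epsilon$.

\begin{theorem}[Compilation]
\label{thm:compile}
Let the model be calibrated, let $X\subseteq[-1,1]^d$, and let $0<\xi\le\epsilon\le\frac12$.
If a program with $S\ge1$ instructions computes $f:X\to[-1,1]$ within $\epsilon$ at noise $\xi$, then some prompt $u$ of length $O(S\log^c(1/\xi))$ has $\sup_X|\Phi_u-f|\le2\epsilon$.
The exponent $c$ depends only on $k$.
For given $\xi$, the prompt consists of a fixed prefix, one word determined by each instruction, and a fixed suffix.
\end{theorem}

The proof is in Appendix~\ref{app:compile}.
The prompt shrinks the query into a very small region of the state space, computes there with refined gates, and magnifies the answer.

\paragraph{Prior work on compiling with finitely many gates.}
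Recursive correction by commutators is the idea of the Solovay--Kitaev theorem \citep{kitaev1997,dawson2006}.
Commutators of analytic maps near the identity were studied by \citet{ghys1993}.
For unitary groups, \citet{oszmaniec2022} removed the need for inverses non-constructively, and \citet{bouland2021} did so algorithmically with self-correcting sequences; see also \citet{bouland2026}.
These inverse-free results concern matrix groups.
Our maps lie in no finite-dimensional group, are controlled only locally, and may contract most directions.
The bilinear Fourier estimate that we use in place of self-correction is classical.

\section{Efficient In-Context Approximation with Calibrated Models}
\label{sec:universal}

\begin{theorem}
\label{thm:main}
Every calibrated model is efficiently universal, with an exponent $c$ that depends only on $k$.
\end{theorem}

By Theorem~\ref{thm:compile}, it suffices to write two programs.

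\subsection{Approximating continuous functions}

Let $f$ be in the unit ball of $C^s$.
By Jackson's theorem, it is within $\epsilon/4$ of a polynomial $p$ of degree at most $N=O_s(\epsilon^{-1/s})$ in each variable.
Expand $p=\sum_\nu a_\nu\prod_iT_{\nu_i}(x_i)$ in Chebyshev polynomials.
Since $|p|\le2$, we have $|a_\nu|\le2^{d+1}$.
Let $2^M$ be the least power of two above $2^{d+1}(N+1)^d$.

The program runs through $\nu\in\{0,\dots,N\}^d$ in lexicographic order.
For each $i$ it keeps $x_i$ and two consecutive Chebyshev values.
It advances them by $T_{j+1}=2x_iT_j-T_{j-1}$, or resets them to $1$ and $x_i$.
One more register forms the product, and another accumulates $2^{-M}a_\nu$ times that product.
At the end the accumulator is doubled $M$ times and copied to $z_1$.
This uses $3d+2$ registers and $S=O(N^d)$ instructions, and all exact values lie in $[-2,2]$.

In a noisy run each register drifts by $O(S\xi)$, so each step of the recurrence has an additive error $O(S\xi)$.
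Such errors propagate by Chebyshev polynomials of the second kind, which are bounded by $N+1$ on $[-1,1]$.
All errors are therefore at most $\xi$ times a polynomial in $N$.
Some $\xi$ with $\log(1/\xi)=O_s(\log(1/\epsilon))$ makes them smaller than $\epsilon/4$.
Theorem~\ref{thm:compile} now gives (i) of Definition~\ref{def:universal}.
With Weierstrass's theorem in place of Jackson's, the same program handles every continuous $f$.

\subsection{Computing functions of bit sequences}

We keep all node values computed so far in one register, as $z_1=\sum_{i\le j}b_i4^{-i}$ with $b_i=\pm1$.
This is a version of the encoding of \citet{siegelmann1994}.
Such a number has the sign of $b_1$ and modulus in $[\frac16,\frac13]$.
To read $b_i$, copy $z_1$ to a register $y$ and repeat the following $i$ times: set $\sigma\leftarrow y$, iterate $\sigma\leftarrow(3\sigma-\sigma^3)/2$ for $O(S)$ rounds, and set $y\leftarrow4y-\sigma$.
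After reading the two arguments $\sigma,\sigma'$ of node $j+1$, add $4^{-j-1}(1-\sigma-\sigma'-\sigma\sigma')/2$ to $z_1$.
Finally, read the output node and copy it to $z_1$.
This takes $O(S^3)$ instructions and five registers, one of them for $\sigma^2$.

Take $\xi=c_18^{-S}$ with $c_1$ a small constant.
If $\frac18\le|y|\le\frac12$, the noisy iteration comes within $\frac1{10}$ of the sign of $y$ in boundedly many rounds.
There it contracts by a factor of at most $\frac12$, so it ends within $O(\xi)$ of that sign.
Inductively, the error in $z_1$ is $O(S^3\xi)$ and the error in $y$ is $O(4^SS^3\xi)\le\frac1{24}$, so every sign is read correctly.
Theorem~\ref{thm:compile} gives (ii), which completes the proof of Theorem~\ref{thm:main}.

The bits need not be supplied as a real number.
Starting from the constant query $x=0$, the instructions $z_1\leftarrow(z_1\pm1)/4$ load them, last bit first.
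So the query can also be spelled in the vocabulary, with two words that depend on $S$ but not on the circuit.

\section{Efficient In-Context Approximation with Random (Gated) RNNs}
\label{sec:random}

We now give conditions on the weights that imply calibration.
Consider one of the cells \eqref{eq:rnn}--\eqref{eq:lstm}, of width $n$.
Put $J=A$ for an RNN or GRU, and $J=\mathrm{Id}+A$ for an LSTM.
Fix a set $I$ of $k=3d+3$ neurons.
Let $\PP_0\subset\PP$ consist of the maps without constant term, and define
\[
q_j(z)=A_{I,j}\big(A_{j,I}z-(A_{j,I}z)^2\big)\in\PP_0,\qquad j=1,\dots,n.
\]
Let $H'\in\RR^{n\times d}$ be the derivative at $0$ of the $h$-component of $H$.

\begin{theorem}
\label{thm:weights}
Suppose that
\begin{enumerate}[label=(W\arabic*),itemsep=1pt,leftmargin=3.5em]
\item $B$ has full row rank, $A_{I,I}$ is invertible, $r_I\ne0$, and $A_{I,:}H'$ has rank $d$;
\item every element of $\PP_0$ is a non-negative combination of $q_1,\dots,q_n$;
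\item the least singular value of $\Gamma_t=(AJ^tA)_{I,I}$ is unbounded over $t\in\mathbb N$.
\end{enumerate}
Let $e_1,e_2,\dots$ be dense in $\RR^m$.
Then the model with vocabulary $\{e_1,\dots,e_V\}$ is calibrated for all sufficiently large $V$.
For almost every $A$, condition (W3) holds if $J$ has at least $k$ eigenvalues of modulus greater than one.
\end{theorem}

Condition (W2) can be checked by linear programming.
It lets the network realise any small quadratic map of the neurons in $I$.
Condition (W3) supplies an amplifier that brings this map to full size.
The proofs of the theorem and of the next corollary are in Appendix~\ref{app:random}.

\begin{corollary}
\label{cor:gaussian}
Fix $d$ and a gain $\gamma$, with $\gamma>1$ for an RNN or GRU and $\gamma>0$ for an LSTM.
Let $A$ have i.i.d.\ $\mathcal N(0,\gamma^2/n)$ entries.
Let $B$ be an independent matrix of i.i.d.\ Gaussians with at least as many columns as rows, and fix the other weights arbitrarily, with $r\neq0$.
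Let $e_1,e_2,\dots$ be independent standard Gaussian embeddings.
With probability tending to one as $n\to\infty$, the model with vocabulary $\{e_1,\dots,e_V\}$ is efficiently universal for all sufficiently large $V$.
\end{corollary}

\paragraph{The effect of gating.}
For $\gamma<\frac12$ we have $\|A\|_{\mathrm{op}}\to2\gamma<1$, so by Proposition~\ref{prop:obstructions} the RNN is not universal.
The LSTM with the same matrix $A$ is efficiently universal, because its memory cell replaces $A$ by $\mathrm{Id}+A$.
This is a rigorous instance of the advantage of gating suggested by \citet{petrov2024b}.
The advantage does not extend to the gated linear layers of Proposition~\ref{prop:obstructions}(b).

\section{Efficient In-Context Approximation with Two Tokens}
\label{sec:two}

The vocabularies of Section~\ref{sec:random} may be very large.
Near gain one, where random networks become chaotic \citep{sompolinsky1988}, the smallest possible vocabulary can suffice.
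We prove this for orthogonal weights, a standard initialisation in this regime \citep{chen2018}.
The embedding dimension may be as small as $d$.

\begin{theorem}
\label{thm:two}
Let $n\ge3d+3$ be even and let $\frac12<p<\frac32$.
Fix $r\neq0$ and two distinct embeddings $e^0,e^1\in\RR^m$.
For almost every $Q\in\mathrm{SO}(n)$ and $B\in\RR^{n\times m}$ there is $\tau_0>0$ such that, for every $0<\tau<\tau_0$, the RNN
\[
h'=\tanh\big((1+\tau)Qh+\tau^pBe\big)
\]
with vocabulary $\{e^0,e^1\}$ is calibrated, and hence efficiently universal.
\end{theorem}

Here $\tau$ is fixed before the target and the accuracy are chosen.
The threshold at gain one is sharp, since Proposition~\ref{prop:obstructions} rules out $A=\gamma Q$ for all $0\le\gamma\le1$.

The proof is in Appendix~\ref{app:two}.
Switching between the two tokens in resonance with $Q$ translates the state in any desired direction.
Repeating one token lets the excess gain and the cubic term of $\tanh$ act slowly.
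Around different points, this slow motion has different linear and quadratic parts, and together they generate all gates.

\section{Discussion and Conclusions}

Universal in-context approximation needs neither designed weights nor real-valued prompts.
It holds on an open set of recurrent models with finite vocabularies, and this set contains randomly initialised ones.
For Lipschitz targets, their prompt length has the same exponent as the construction of \citet{petrov2024b}, although each token carries only a bounded number of bits.
No choice of weights improves that exponent with a finite vocabulary.

\paragraph{Safety and security implications.}
Our prompts follow the query and do not depend on it, so they are universal suffixes.
In a calibrated model, every function with a small circuit has a suffix of polynomial length.
A sufficiently small change of the weights may defeat a particular suffix, but others will exist.
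Uniform contraction, by contrast, rules out universality.

\paragraph{Limitations.}
Calibration is sufficient for universality, and we do not claim that it is necessary.
We have not checked our conditions on trained models, and we do not treat Gaussian RNNs with $\frac12\le\gamma\le1$.
The constants may be enormous: we do not bound $V$, $1/\tau_0$ or the normalisation in terms of the width.
The prompts depend on the exact weights, and we prove that they exist without giving a fast way to find them.
Finally, we assume exact real arithmetic.
A fixed recurrent model of finite precision has finitely many states and cannot be universal.

\appendix

\section{Refining a Gate Set}
\label{app:refine}

\subsection{Products cannot be cancelled by separate errors}

\begin{lemma}
\label{lem:cover}
For every $D$ there is $\kappa>0$ with the following property.
Let $b_i,c_i:[-1,1]\to\RR^D$, $i\le D$, be Borel functions bounded by $\kappa$.
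Then every $y\in\RR^D$ with $|y|\le\kappa$ is in the closure of the set of values of
\[
Y=\sum_{i=1}^D\sum_{j=1}^3\big(s_{ij}t_{ij}\mathbf e_i+b_i(s_{ij})+c_i(t_{ij})\big),\qquad s_{ij},t_{ij}\in[-1,1].
\]
\end{lemma}

\begin{proof}
Choose all $s_{ij},t_{ij}$ independently and uniformly.
For Borel functions $f_1,f_2$ of modulus one and $\omega\neq0$, Cauchy--Schwarz and Plancherel give
\[
\Big|\frac14\int_{-1}^1\!\int_{-1}^1e^{\mathrm i\omega st}f_1(s)f_2(t)\,dt\,ds\Big|
\le\frac14\cdot\sqrt2\cdot\sqrt{\frac{2\pi}{|\omega|}}\cdot\sqrt2\le2|\omega|^{-1/2}.
\]
So the characteristic function of $Y$ at $\omega\in\RR^D$ is bounded by $\prod_i\min(1,8|\omega_i|^{-3/2})$.
This bound is integrable and does not depend on $b_i,c_i$.
Hence $Y$ has a continuous density.

Let $Y_0$ be the same sum with $b_i=c_i=0$.
The two characteristic functions differ by at most $6D\kappa\sum_i|\omega_i|$.
By Fourier inversion and dominated convergence, the densities differ uniformly by an amount that tends to zero with $\kappa$, whatever $b_i,c_i$ are.
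The coordinates of $Y_0$ are independent, and each is a sum of three independent variables with positive density on $(-1,1)$.
So the density of $Y_0$ is bounded below near $0$.
For small $\kappa$, the density of $Y$ is therefore positive at $y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:refine}}

Put $\delta=\rho^{3/2}$ and $\lambda=\rho^{1/6}$.
Implied constants depend only on $n$, and $\rho_*$ is small compared with them.
By Cauchy's estimates, the errors $W_g-\hat g$ have derivatives $O(\delta)$ on $\DD_9$.
Let $G_g(z)$ be the first $k$ coordinates of $W_g(z,0)$, and put $\Delta_g=G_g-g$.

\paragraph{Step 1: Removing the other coordinates.}
Write $P=W_{\id}$ as $P(z,w)=(z+a(z,w),\,b(z,w))$, where $a,b=O(\delta)$.
Define
\[
\chi(z,w)=\big(z+a(z,w),\ w-b(z,0)\big).
\]
By the contraction principle there is $\psi$ with $\|\psi-\id\|_2=O(\delta)$ such that $\chi\circ\psi=\id$ on $\DD_2$ and $\psi\circ\chi=\id$ on $\DD_1$.

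Take gates $g_1,\dots,g_N$, with $N\le12D+1$, whose partial compositions map $\DD_2$ into $\DD_8$.
Put $W=P\circ W_{g_N}\circ\dots\circ W_{g_1}\circ P$.
We claim that on $\DD_1$
\begin{equation}
\chi\circ W\circ\psi\,(z,w)=\big(G_{\id}\circ G_{\id}\circ G_{g_N}\circ\dots\circ G_{g_1}(z),\ 0\big)+O(\delta^2).
\label{eq:reduce}
\end{equation}
Indeed, the first $k$ coordinates of $P\circ\psi(z,w)$ are those of $\chi\circ\psi(z,w)$, namely $z$.
Every factor of $W$ outputs a $w$-component of size $O(\delta)$, and its derivative in $w$ is $O(\delta)$.
So setting $w=0$ between consecutive factors costs $O(\delta^2)$.
Finally,
\[
\chi(P(z,0))=(z+2a(z,0),0)+O(\delta^2)=(G_{\id}\circ G_{\id}(z),0)+O(\delta^2).
\]

\paragraph{Step 2: Commutators.}
Fix a basis $p_1,\dots,p_D$ of $\PP$ consisting of homogeneous maps.
Each can be written as $p_i=X_i'Y_i-Y_i'X_i$ with $X_i\in\PP$ and $Y_i$ affine, where primes denote Jacobians.
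In degree $0$ or $2$, take $Y_i(z)=z$ and $X_i=-p_i$ or $X_i=p_i$, respectively.
In degree $1$, take $Y_i=\mathbf e_1$ and a quadratic $X_i$ with $\partial_1X_i=p_i$.
Scaling $X_i$ down and $Y_i$ up, we may assume $\|X_i\|_1\le\frac12$.

Let $\Lambda$ be a constant, to be fixed in Step~3.
For $s,t\in[-1,1]$ put $U_s=\id+s\rho X_i$ and $V_t=\id+t\Lambda\rho^{1/2}Y_i$.
For small $\rho$, the maps $U_{\pm s}$ and $V_t^{\pm1}$ are gates.
As $V_t$ is affine,
\[
V_t^{-1}\circ U_s\circ V_t=\id+s\rho\,(V_t')^{-1}X_i\circ V_t=\id+s\rho X_i+st\Lambda\delta\,p_i+O_\Lambda(\rho^2).
\]
Hence $U_{-s}\circ V_t^{-1}\circ U_s\circ V_t=\id+st\Lambda\delta\,p_i+O_\Lambda(\rho^2)$ on $\DD_3$.

For each $i$ take three such commutators, with parameters $(s_{ij},t_{ij})$.
Round the parameters towards zero to multiples of $\rho$, which changes the result by $O_\Lambda(\rho\delta)$.
Replace each of the $12D$ gates $g$ by $G_g$, and call the composition $K$.
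All factors are within $O_\Lambda(\rho^{1/2})$ of the identity in $C^1$.
So their errors $\Delta_g$ simply add, up to $O_\Lambda(\delta\rho^{1/2})=O_\Lambda(\rho^2)$.
On $\DD_2$ we obtain
\begin{equation}
K=\id+v+O_\Lambda(\rho^2),\qquad
v=\sum_{i=1}^D\sum_{j=1}^3\big(\Lambda\delta\,s_{ij}t_{ij}\,p_i+b_i(s_{ij})+c_i(t_{ij})\big).
\label{eq:K}
\end{equation}
Here $b_i(s)=\Delta_{U_s}+\Delta_{U_{-s}}$ and $c_i(t)=\Delta_{V_t}+\Delta_{V_t^{-1}}$, evaluated at the rounded parameters.
They are step functions of $s$ and $t$, whose values are holomorphic maps bounded by $2\delta$.

\paragraph{Step 3: Cancelling the 2-jet of the error.}
Let $\tilde g=\id+v_0+v_1+\lambda\rho v_2\in\GG_{\lambda\rho}$ be the gate we want.
Then $g(z)=\lambda\tilde g(z/\lambda)$ equals $\id+\lambda v_0+v_1+\rho v_2$, so $g\in\GG_\rho$.
Its linear part $M=\id+v_1$ has an inverse of norm at most $2$.
Write $G_{\id}\circ G_{\id}\circ G_g=g+\Delta$, where $\|\Delta\|_3\le3\delta$.
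Since $g'=M+O(\rho)$, equation \eqref{eq:K} gives
\[
G_{\id}\circ G_{\id}\circ G_g\circ K=g+(\Delta+Mv)+O_\Lambda(\rho^2)\quad\text{on }\DD_1.
\]
In the basis $(p_i)$, the 2-jets of $b_i(s)$, $c_i(t)$ and $M^{-1}\Delta$ are bounded by $C\delta$, with $C$ independent of $\Lambda$.
Fix $\Lambda=C/\kappa$, with $\kappa$ from Lemma~\ref{lem:cover}.
Apply that lemma to $j^2v/(\Lambda\delta)$ with the target $-M^{-1}j^2\Delta/(\Lambda\delta)$.
It gives parameters for which $j^2(\Delta+Mv)=O(\rho^2)$.
As $\|\Delta+Mv\|_2=O(\delta)$, Cauchy's estimates yield
\begin{equation}
G_{\id}\circ G_{\id}\circ G_g\circ K(z)=g(z)+O(\rho^2+\delta|z|^3)\quad\text{on }\DD_1.
\label{eq:cubic}
\end{equation}

\paragraph{Step 4: Zooming in.}
Let $u$ consist of $u_{\id}$, the $12D$ words of the commutators, $u_g$, and $u_{\id}$ again.
Its length is at most $(12D+3)\ell$.
Let $W$ be its map as in Step~1, and put $\widetilde W(y)=\lambda^{-1}\chi\circ W\circ\psi(\lambda y)$.
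With $\theta'(y)=\theta(\psi(\lambda y))$, we have $F_u\circ\theta'=\theta'\circ\widetilde W$ on $[-10,10]^n$.
By \eqref{eq:reduce} and \eqref{eq:cubic},
\[
\|\widetilde W-(\tilde g(z),0)\|_{10}=O(\rho^2/\lambda+\delta\lambda^2)=O(\rho^{11/6})\le\rho^{7/4}=(\lambda\rho)^{3/2}.
\]
This proves the theorem. \qed

\section{Correctness of the Compiler}
\label{app:compile}

We prove Theorem~\ref{thm:compile}.
Decreasing $\xi$ by a constant factor, we may assume that it is small.
Put $L=\log(1/\xi)$.
Starting from Definition~\ref{def:calibrated}(a), Theorem~\ref{thm:refine} gives $\rho_i$-gate sets in charts $\theta_i$, with $\rho_{i+1}=\rho_i^{7/6}$.
Put $\delta_i=\rho_i^{3/2}$ and $\lambda_i=\rho_i^{1/6}$.
Let $j$ be the first level with $\rho_j^{1/3}\le\xi^2$.
Then $\log(1/\rho_j)=O(L)$, so all gates up to level $j$ have length $O(L^{c_0})$, where $c_0=\log(12D+3)/\log(7/6)$.

\paragraph{Moving between charts.}
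Write $\lambda_i$ as a product of $O(\log(1/\rho_i))$ numbers $\mu\in[\frac23,1]$.
The maps $z\mapsto\mu^{\pm1}z$ are gates.
To pass from $\theta_i$ to $\theta_{i+1}$, apply the contracting gates at level $i$ and change coordinates by $y\mapsto\chi(y)/\lambda_i$.
To pass back, change coordinates by $y\mapsto\psi(\lambda_iy)$ and apply the expanding gates.
In both cases the map between the two coordinate systems is holomorphic on $\DD_9$.
It differs there from $(z,w)\mapsto(z,0)$ by $O(\delta_i\log(1/\rho_i)/\lambda_i)\le\rho_i$.

Append the passages from level $0$ to level $j$ to the word in Definition~\ref{def:calibrated}(b).
Prepend the passages back to the word in (c).
This adds $O(L^{c_0+1})$ tokens.
Since $\sum_i\rho_i\le2\rho_*$, the new maps in the chart $\theta_j$ satisfy
\begin{equation}
\|\Ein-(x,0)\|_7=O(\rho_*),\qquad\|\Eout-y_1\|_7=O(\rho_*),
\label{eq:interface}
\end{equation}
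with absolute constants.

\paragraph{One instruction.}
We work at level $j$ and use $z_k$ as a scratch register.
To \emph{clear} a register, halve it $O(L)$ times, which leaves it of size $O(\delta_j)$.
The instruction $z_i\leftarrow q(z)$ is carried out by the following gates.
\begin{enumerate}[itemsep=0pt]
\item Clear $z_k$, and apply the gate $z_k\leftarrow z_k+\rho_jq(z)/20$.
\item Multiply $z_k$ by $20/\rho_j$, using $O(\log(1/\rho_j))$ factors in $[1,\frac32]$.
\item Clear $z_i$, apply $z_i\leftarrow z_i+z_k/2$ twice, and clear $z_k$.
\end{enumerate}
Each gate errs by at most $\delta_j$ and leaves $|w|\le\delta_j$.
Errors are magnified by at most $O(1/\rho_j)$.
So the total error is $O(\rho_j^{1/2}L)\le\rho_j^{1/3}\le\xi^2$.
If the program registers lie in $[-5,5]$ before and after the exact instruction, the state stays in $\DD_{10}$ throughout.
By induction, the model performs a $\xi^2$-noisy run of the program, at $O(L^{c_0+1})$ tokens per instruction.

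\paragraph{Undoing the distortion of the input and output.}
By \eqref{eq:interface} and the contraction principle, the map formed by the first $d$ coordinates of $\Ein$ has an inverse $\id+\eta$ with $\|\eta\|_6=O(\rho_*)$.
Write $\eta(y)=\sum_\nu a_\nu(y/3)^\nu$.
Then $|a_\nu|=O(\rho_*2^{-\nu_1-\dots-\nu_d})$, so $\sum_\nu|a_\nu|\le1$, and truncation at degree $O(L)$ costs at most $\xi^2$ on $\DD_3$.
Compute each remaining monomial by successive multiplications with the numbers $y_i/3$, and add its multiples to $d$ accumulators.
Then add the accumulators to the first $d$ registers, and set all other registers to zero.
This uses $2d+1$ registers and $O(L^{d+1})$ instructions.
All factors have modulus at most one, so the result is within $L^{O(d)}\xi^2\le\xi$ of $(x,0)$.

Next run the given program, which ends with $|z_1-f(x)|\le\epsilon$.
Then apply to $z_1$, in the same way as above, the inverse of $t\mapsto\Eout(t,0,\dots,0)$, and set the other registers to zero.
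By \eqref{eq:interface}, $\Eout$ has bounded derivatives on $\DD_6$.
So the output is within $\epsilon+L^{O(d)}\xi^2\le2\epsilon$ of $f(x)$.
The prompt has length $O((S+L^{d+1})L^{c_0+1})$. \qed

\section{A Second-Order Test for Calibration}
\label{app:test}

Consider a sequence of models with vocabularies, indexed by $\nu$, with a common state dimension.
Give each of them affine coordinates $y=(z,w)$ on its state space, with $k\ge3d+3$ registers.
A holomorphic map is a \emph{limit word} if, on each compact subset of its domain, its uniform distance from the set of word maps of the $\nu$-th model tends to zero.
Word maps are expressed in the coordinates $y$ and evaluated token by token.
Compositions and locally uniform limits of limit words are limit words.

\begin{lemma}
\label{lem:test}
Suppose that the following hold for some $r_0,K>0$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For each $g=\id+v_0+v_1+v_2\in\GG_1$ with $|v_0|\le r_0$, some limit word $W$ has $j^2W=\hat g$ and $\|W\|_{r_0}\le K$.
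\item For some words and normalisations, the maps $x\mapsto F_u(H(\alpha x))$ converge uniformly on $\DD_{r_0}$, in the coordinates $y$, to a map of the form $(x,0)+O(|x|^2)$.
\item For some words, the maps $\beta_1R\circ F_u+\beta_0$ converge uniformly on $\DD_{r_0}$ to a map of the form $y_1+O(|y|^2)$.
\end{enumerate}
Then the $\nu$-th model is calibrated for all large $\nu$.
\end{lemma}

\begin{proof}
Use the coordinates $y/\rho$, replace $\alpha$ by $\rho\alpha$, and replace $\beta_i$ by $\beta_i/\rho$.
For $g\in\GG_\rho$ and small $\rho$, the map $\rho g(\cdot/\rho)$ is of the kind in (a).
By Cauchy's estimates, its limit word satisfies $\|\rho^{-1}W(\rho\,\cdot)-\hat g\|_{10}=O(\rho^2)$, uniformly in $g$.
The rescaled limits in (b) and (c) have errors $O(\rho)$.
Fix $\rho\le\rho_*$ so small that these errors are below $\rho^{3/2}/3$ and $\rho_*/2$, respectively.
Take a finite $\rho^{3/2}/3$-net of $\GG_\rho$ for $\|\cdot\|_{10}$.
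Only finitely many limits are now involved, and for large $\nu$ each is approximated well enough by an actual word.
\end{proof}

\section{Calibrating RNNs, GRUs and LSTMs}
\label{app:random}

\subsection{Conditions (W1)--(W3) imply calibration}

We apply Lemma~\ref{lem:test} to the models with vocabularies $\{e_1,\dots,e_\nu\}$.
As $B$ is onto and the embeddings are dense, a step with any finite input terms is a limit word.
So is any limit in which some input terms tend to $\pm\infty$.
Saturation was used for controllability by \citet{sontag1997}.

Put $\phi=\tanh$ for an RNN or GRU, and $\phi=\tanh\circ\tanh$ for an LSTM.
Taking $\mathsf z=\mathsf r=1$, or $\mathsf f=0$ and $\mathsf i=\mathsf o=1$, we obtain the steps
\begin{equation}
h\mapsto\phi(Ah+a),\qquad a\in(-\infty,+\infty]^n.
\label{eq:step}
\end{equation}
In an LSTM, these ignore the old cell and leave $c=\operatorname{artanh}h$.
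We also have an \emph{amplifying step}, which is odd and has derivative $J$ at $0$.
For an RNN or GRU it is \eqref{eq:step} with $a=0$.
For an LSTM take $\mathsf f=\mathsf i=\mathsf o=1$ and $a=0$, which gives $h\mapsto\tanh(\operatorname{artanh}h+\tanh(Ah))$.

Call a step \eqref{eq:step} \emph{selecting} if $a_j=+\infty$ for all $j\notin I$.
Let $h_*$ equal $0$ on $I$ and $\phi(\infty)$ elsewhere.
We use the coordinates
\[
z=(A(h-h_*))_I,\qquad w=(h-h_*)_{I^c},
\]
which are valid because $A_{I,I}$ is invertible.
For an LSTM we append $(c-\operatorname{artanh}h_*)-(h-h_*)$ to $w$.
After a selecting step, $z=A_{I,I}h_I$.
Moreover $w=0$, except for the LSTM coordinates $\operatorname{artanh}h_I-h_I=O(|z|^3)$.

\paragraph{Small quadratic maps.}
Apply a selecting step that gives $h_I=\phi(z)$.
Next, apply a step that gives neuron $j$ the pre-activation $t_j+A_{j,I}h_I$, where $t_j\in[0,\infty]$.
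Then apply a selecting step that cancels the constant term.
The result is
\[
h_I=\phi\Big(\sum_jA_{I,j}\big[\phi(t_j+A_{j,I}\phi(z))-\phi(t_j)\big]\Big),
\]
which does not depend on $w$.
The function $\phi$ is odd, $\phi'$ decreases from $1$ to $0$ on $[0,\infty]$, and $\phi''/\phi'\to-2$ at infinity.
So, in terms of $\mu_j=\phi'(t_j)\in[0,1]$, the 2-jet of this map is continuous and equals $\sum_j\mu_jq_j+o(|\mu|)$.

By (W2), both signs of each basis vector of $\PP_0$ are non-negative combinations of the $q_j$.
This gives a continuous $\mu:\PP_0\to[0,\infty)^n$ with $\sum_j\mu_j(p)q_j=p$ and $|\mu(p)|=O(|p|)$.
The corresponding 2-jet is $p+o(|p|)$.
By Brouwer's fixed point theorem, the attainable 2-jets contain an open neighbourhood $\mathcal U$ of $0$ in $\PP_0$.

\paragraph{Amplification.}
Continue with the step \eqref{eq:step} with $a=-Ah_*$, then $t$ amplifying steps, and then a selecting step with $a_I=\phi^{-1}(A_{I,I}^{-1}v_0)$.
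These send $h_I$ to $z=\Psi_{v_0}(h_I)$, where $\Psi_{v_0}(0)=v_0$.
The map $\Psi_0$ is odd, so its 2-jet is the linear map $A_{I,I}\Gamma_t$.

Let $\mathcal B\subset\PP_0$ be compact.
By (W3), choose $t$ with $(A_{I,I}\Gamma_t)^{-1}\mathcal B\subset\mathcal U$.
By continuity, $j^2(\Psi_{v_0}^{-1}\circ(v_0+p))\in\mathcal U$ for all $p\in\mathcal B$ and all small $v_0$.
So some limit word has a $z$-component with 2-jet exactly $v_0+p(z)$.
These limit words have $t+5$ steps, and their parameters range over a compact set.
They are therefore holomorphic and uniformly bounded on a common polydisc.

For an RNN or GRU, this is condition (a) of Lemma~\ref{lem:test}.
For an LSTM, the $w$-component is not exactly zero, but it is $O(|z|^3)$ in terms of the output $z$.
In the proof of the lemma that output is $O(\rho)$.
So this component contributes $O(\rho^2)$ after rescaling, and the proof applies unchanged.

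For (b), centre the first selecting step at $H(0)$, and take a linear $p$ with $p(A_{I,:}H'x)=(x,0)$.
For (c), take a linear $p$ with $r_I^\top A_{I,I}^{-1}p(z)=z_1$.
Both exist by (W1).
The model is therefore calibrated for large $V$.

\subsection{Unstable eigenvalues imply (W3)}

Suppose that $J=T\diag(\lambda_i)T^{-1}$ with $|\lambda_1|\ge|\lambda_2|\ge\cdots$.
The matrix $A$ has the same eigenvectors; call its eigenvalues $\lambda_i^A$.
By the Cauchy--Binet formula,
\[
\det\Gamma_t=\sum_{|S|=k}c_S\lambda_S^t,\qquad\lambda_S=\prod_{i\in S}\lambda_i,\qquad
c_S=\det T_{I,S}\,\det(T^{-1})_{S,I}\prod_{i\in S}(\lambda^A_i)^2 .
\]
The Hankel determinant of order $\binom nk$ of the sequence $(\det\Gamma_t)_{t\ge0}$ is a polynomial in $A$.
It equals $\prod_Sc_S\prod_{\{S,S'\}}(\lambda_S-\lambda_{S'})^2$.
It is non-zero when the $\lambda_i$ are distinct primes and $T$ is generic.
So, for almost every $A$, the matrix $J$ is diagonalisable, the $\lambda_S$ are distinct, and all $c_S\ne0$.

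In that case the Ces\`aro means of $|\det\Gamma_t|^2/|\lambda_1\cdots\lambda_k|^{2t}$ have a positive limit.
The minors of $\Gamma_t$ of order $k-1$ are $O(|\lambda_1\cdots\lambda_{k-1}|^t)$, again by Cauchy--Binet.
Cramer's rule gives $\Gamma_t^{-1}=O(|\lambda_k|^{-t})$ along a subsequence.
This proves (W3) when $|\lambda_k|>1$, and completes the proof of Theorem~\ref{thm:weights}. \qed

\subsection{Proof of Corollary~\ref{cor:gaussian}}

Choose $I$ with $r_I\neq0$.
The embeddings are almost surely dense.
Since the initial state is zero, $H'$ does not depend on $A$.
It is a positive diagonal matrix times an $n\times d$ block of $B$, plus a term that does not depend on that block.
So (W1) holds almost surely.

The maps $q_j$ with $j\notin I$ are i.i.d.
After rescaling the linear and quadratic parts of $\PP_0$ separately, their law does not depend on $n$.
Its support spans $\PP_0$ and is symmetric, because $A_{I,j}$ is symmetric and independent of $A_{j,I}$.
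So the support contains a basis and its negative.
Any points close enough to these span $\PP_0$ with non-negative coefficients.
Hence (W2) holds with probability tending to one.

By the circular law \citep{tao2010}, the empirical distribution of the eigenvalues of $A$ converges in probability to the uniform distribution on the disc of radius $\gamma$.
A positive fraction of this disc has $|\lambda|>1$ if $\gamma>1$, and a positive fraction has $|1+\lambda|>1$ for every $\gamma>0$.
So (W3) also holds with probability tending to one.
Theorems~\ref{thm:weights} and~\ref{thm:main} finish the proof. \qed

\section{Calibrating an Orthogonal RNN with Two Tokens}
\label{app:two}

We prove Theorem~\ref{thm:two}.
Put $b_0=Be^0$, $b_1=Be^1$ and $b=b_1-b_0$.
Almost every $(Q,B)$ has the following properties.
The matrix $Q$ rotates $n/2$ orthogonal planes by angles which, together with $2\pi$, are rationally independent.
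Both $b$ and $\mathbf e_1$ have a non-zero component in each plane.
The first $d$ columns of $B$ are independent.
The powers of $Q$ are then equidistributed in the torus $\TT$ of all rotations of these planes.
Integrals over $T\in\TT$ refer to its Haar probability measure.

It suffices to verify Lemma~\ref{lem:test}, with $k=n$, along an arbitrary sequence $\tau\to0$.
Use the coordinates $y=h/\sqrt\tau$, and put $\sigma=\tau^{p-1/2}$.
Then $\sigma\to0$ and $\tau/\sigma\to0$.
On bounded complex sets, token $i\in\{0,1\}$ acts by
\begin{equation}
y\mapsto Qy+\sigma b_i+\tau\big(Qy-\tfrac13(Qy)^3\big)+o(\tau),
\label{eq:slow}
\end{equation}
where powers of vectors are entrywise.

\paragraph{Step 1: Translations.}
A word of bounded length $j$ acts as $Q^j+o(1)$.
For any accuracy, finitely many powers of $Q$ form a net of $\TT$.
So a final rotation $Q^N$ can always be removed in the limit.

As $Q$ is an isometry, a word $i_1,\dots,i_N$ with $N=\lfloor s/\sigma\rfloor$ acts by
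\[
y\mapsto Q^N\Big(y+\sigma\sum_{t=1}^NQ^{-t}(b_0+i_tb)\Big)+O(\tau/\sigma).
\]
The sums $\sum_tQ^{-t}b_0$ are bounded, since $1$ is not an eigenvalue of $Q$.
Take $i_t=1$ exactly when $Q^{-t}$ lies in a given ball $U\subset\TT$.
By equidistribution, translation by $s\int_UTb\,dT$ is a limit word for every $s\ge0$.
Shrinking $U$, we get all translations by $sTb$ with $T\in\TT$.
The orbit $\TT b$ is symmetric and spans $\RR^n$.
So every real translation is a limit word.

\paragraph{Step 2: The slow flow.}
Now repeat token $0$.
Shifting the origin by $\sigma(\mathrm{Id}-Q)^{-1}b_0=o(1)$ removes the term $\sigma b_0$ from \eqref{eq:slow}.
In the rotating frame $x_t=Q^{-t}y_t$ we then have
\[
x_{t+1}=x_t+\tau\big(x_t-\tfrac13Q^{-t-1}(Q^{t+1}x_t)^3\big)+o(\tau).
\]
Averages over $M$ consecutive powers of $Q$ converge to the Haar average as $M\to\infty$, uniformly in the starting power.
So $M$ steps form an Euler step of size $M\tau$ for the vector field
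\[
X(y)=y-C(y),\qquad C(y)=\tfrac13\int T^{-1}(Ty)^3\,dT.
\]
The error of this step, divided by $M\tau$, tends to zero as $\tau\to0$ and then $M\to\infty$.
By Gr\"onwall's inequality, $\lfloor s/\tau\rfloor$ steps converge to the time-$s$ flow of $X$, locally uniformly on its complex domain.
Thus the forward flow of $X$ consists of limit words.

\paragraph{Step 3: More vector fields.}
We use the enlargement technique of geometric control \citep{jurdjevic1985}.
Let $\XX$ be the set of real polynomial vector fields of degree at most three whose forward flows consist of limit words.
By Trotter's formula and continuous dependence, $\XX$ is a closed convex cone.
By Step~1, it contains all constant fields and is invariant under translations of the argument.
For each $c\in\RR^n$ it therefore contains
\[
X_c(y)=X(y+c)-X(c)=y-L_cy-N_c(y)-C(y),
\]
where
\[
L_c=\int T^{-1}\diag\big((Tc)^2\big)T\,dT,\qquad N_c(y)=\int T^{-1}\big(Tc\odot(Ty)^2\big)\,dT.
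\]
Letting $s\to\infty$ in $X_{sc}/s^2$ gives $-L_c\in\XX$.
The sum of $L_c$ over an orthonormal basis is $\mathrm{Id}$.
Hence $-\mathrm{Id}\in\XX$, and $L_c-\mathrm{Id}\in\XX$ for every Euclidean unit vector $c$.
The fields $X$, $X+(L_c-\mathrm{Id})$ and $X_{\pm c}+(L_c-\mathrm{Id})$ have the 2-jets $\mathrm{Id}$, $L_c$ and $\mp N_c$.
So \emph{both signs} of $\mathrm{Id}$, $L_c$ and $N_c$ occur as 2-jets of fields in $\XX$ that vanish at $0$.

\paragraph{Step 4: These fields generate the Lie algebra $\PP_0$.}
Here brackets are truncated at degree two.
Let a symmetric matrix $\Sigma$ be orthogonal to all $L_c$.
Write $\Sigma=\sum_i\lambda_ic_ic_i^\top$.
Then
\[
0=\Big\langle\Sigma,\sum_i\lambda_iL_{c_i}\Big\rangle=\int\sum_l(T\Sigma T^{-1})_{ll}^2\,dT.
\]
So the quadratic form of $\Sigma$ vanishes on $\TT\mathbf e_1$, which is a product of circles of positive radius.
Changing the sign of one plane at a time shows that there are no cross terms between planes.
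Each diagonal block is then constant on a circle, and hence scalar.
Consequently, in an orthonormal basis adapted to the planes, the span of the $L_c$ contains all $E_{ij}+E_{ji}$ with $i\ne j$, where $E_{ij}$ are the matrix units.
For distinct $i,j,l$ we have $[E_{ij}+E_{ji},E_{jl}+E_{lj}]=E_{il}-E_{li}$.
Together with $\mathrm{Id}$, the $L_c$ therefore generate $\mathfrak{gl}_n$.

As a $\mathfrak{gl}_n$-module, the homogeneous quadratic fields are the sum of two non-isomorphic irreducible modules: the divergence-free fields and the fields $(a^\top y)y$.
For $c\neq0$, the field $N_c$ has divergence $2c^\top y$, so it is not in the first.
It is a non-zero gradient field, so it is not in the second.
It therefore generates both.

\paragraph{Step 5: Conclusion.}
The 2-jet of the flow of a field vanishing at $0$ depends only on the 2-jet of the field.
By Steps~3 and~4, the 2-jets of limit words include finitely many one-parameter subgroups whose generators generate $\PP_0$.
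These subgroups generate the connected group of all 2-jets that fix $0$ and have positive determinant.

Let $K_M$ be the compact set of products of at most $M$ of their elements, with times bounded by $M$.
By Baire's theorem, some $K_M$ has interior.
Any compact subset of the group is covered by finitely many translates of it, and so lies in some $K_{M'}$.
The corresponding limit words are compositions of boundedly many flows, for bounded times, of finitely many fields that vanish at $0$.
They are thus holomorphic and uniformly bounded on a common polydisc.
Following them by translations gives condition (a) of Lemma~\ref{lem:test}.

With $\alpha=1/\sigma$, the map $H(\alpha x)$ tends to $B(x,0)$ in the coordinates $y$.
With $\beta_1=\tau^{-1/2}$ and $\beta_0=0$, the normalised readout is $r^\top y$.
Since $n>d$, there are matrices $M_1,M_2$ of positive determinant with $M_1B(x,0)=(x,0)$ and $r^\top M_2=\mathbf e_1^\top$.
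Limit words with these 2-jets give (b) and (c). \qed

\section{Proof of Proposition~\ref{prop:obstructions}}
\label{app:obstructions}

(a) Place disjoint smooth bumps of height $2\epsilon$ on a grid of mesh $C_s\epsilon^{1/s}$, with arbitrary signs.
For large $C_s$, this gives $2^{\Omega(\epsilon^{-d/s})}$ functions in the unit ball of $C^s$, at mutual distance $4\epsilon$.
They need distinct prompts, and there are fewer than $|\VV|^{N+1}$ prompts of length at most $N$.

(b) In both cases we show that the functions $\Phi_u$ have a common Lipschitz constant, which excludes universality.
For the RNN, every step is $1$-Lipschitz in the Euclidean norm.
For the stack, suppose that the inputs of a layer and their derivatives in $x$ are bounded, uniformly over queries, prompts and times.
This is true for the first layer.
By compactness, $\|\Lambda(v_t)\|_{\mathrm{op}}\le\lambda$ for some $\lambda<1$, so the states are bounded.
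Their derivatives then satisfy $\|\partial_xs_t\|_{\mathrm{op}}\le\lambda\|\partial_xs_{t-1}\|_{\mathrm{op}}+C$, so they are bounded too.
The same follows for the outputs of the layer, and induction over the layers finishes the proof. \qed

\end{document}
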